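\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cline}{\mathbb C}
\newcommand{\rline}{\mathbb R}
\newcommand{\zline}{\mathbb Z}
\newcommand{\dd}{\,\mathrm d}

\title{A short proof of the approximate controllability of a moving
cantilever beam with a tip-mass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A non-uniform Euler-Bernoulli beam carries a tip-mass at one end and is
clamped at the other end to a joint whose transverse position is the control
input. Chatterjee, Batra and Natarajan showed, for strictly positive $C^4$
coefficients, that this system is approximately controllable over every time
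interval. Their proof combines generating functions, Gevrey estimates and a
Riesz basis theorem from the literature. We derive the same result from the
spectral theorem for compact operators in three elementary steps. A dimension
count shows that the periods of the modes have a finite sum. A sign argument
shows that the input acts on every mode. A convolution of rectangular pulses,
one period long for each high mode, then yields a smooth input that assigns
finitely many modes exactly and does not excite the others. Separately, we
shorten the proof of their motion planning theorem, by which any two states
generated by flat outputs of Gevrey order less than two can be joined exactly
in any positive time.
\end{abstract}

\noindent\emph{Key words:} Approximate controllability, Euler-Bernoulli beam,
input shaping, moment problem, motion planning.

\section{Introduction}\label{sec1}

Consider a beam of length $L>0$ whose transverse displacement $w(x,t)$ obeys
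\begin{align}
 &\rho(x)w_{tt}(x,t)+(EIw_{xx})_{xx}(x,t)=0, \label{beam1}\\
 &mw_{tt}(0,t)+(EIw_{xx})_x(0,t)=0, \label{beam2}\\
 &Jw_{xtt}(0,t)-EI(0)w_{xx}(0,t)=0, \label{beam3}\\
 &w(L,t)=f(t),\qquad w_x(L,t)=0. \label{beam4}
\end{align}
A body of mass $m>0$ and moment of inertia $J>0$ is attached at $x=0$. The end
$x=L$ is clamped to a joint, and the position $f$ of the joint is the input.
Throughout, the mass density $\rho$ and the flexural rigidity $EI$ are strictly
positive functions in $C^4[0,L]$.

Chatterjee, Batra and Natarajan \cite{CBN26} obtained two theorems for this
model. The first \cite[Theorem 4.3]{CBN26}, which goes back to \cite{CBN24},
says that any two states in a certain set $\Phi$ can be joined exactly in any
time $T>0$. The second \cite[Theorem 5.3]{CBN26} says that the model is
approximately controllable in any time $T>0$ with $C^2$ inputs. They deduce the
second from the first. To do so they estimate two sequences of generating
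functions, show that two differential operators of infinite order preserve a
Gevrey class and commute on it, and expand the eigenfunctions in the generating
functions. They also rely on a semigroup generation result and on the Riesz
basis theorem of \cite{Guo}. We are not aware of another proof for this model.

In this paper we prove approximate controllability directly. The idea is that
a rectangular pulse lasting exactly one period of an oscillator leaves that
oscillator at rest, and so does the convolution of this pulse with any other
signal of finite duration. The periods of the beam have a finite sum. Hence the
pulses for all sufficiently high modes can be convolved into a single smooth
pulse that fits in $[0,T]$, and the finitely many remaining modes are handled
by polynomial interpolation. No generating functions, Gevrey classes,
eigenvalue asymptotics or gap conditions are involved.

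Each ingredient has a history. Finite convolutions of rectangular pulses tuned
to resonant frequencies are used for vibration suppression in \cite{BM}.
Infinite ones are a classical source of test functions
\cite[Section 1.3]{Hor}, and products like their Fourier transforms are
familiar in the completeness theory of exponentials, see \cite{Red}. In
particular, the existence of biorthogonal functions for distinct frequencies
with summable reciprocals is not new. Building inputs from such functions is
the moment method \cite{FR}, which was applied in \cite{GI} to the SCOLE model,
where the joint is fixed and the tip-mass is actuated. Our dimension count is
the usual min-max argument. Our sign argument is the positivity lemma of
Leighton and Nehari \cite{LN}, used for related fourth-order spectral problems
in \cite{BB17,BB18}; a positivity argument started from the other end of the
beam appears in \cite[Proposition 5.2]{CBN26}. Our contribution is to observe
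that these tools suffice for \eqref{beam1}--\eqref{beam4}. We prove each of
them in the form needed.

Section \ref{sec2} diagonalizes the model and establishes its well-posedness.
Section \ref{sec3} contains the two facts that we need about the modes. The
inputs are constructed in Section \ref{sec4}, and approximate controllability
follows in Section \ref{sec5}. In Section \ref{sec6}, on which nothing earlier
depends, we also give a shorter proof of the exact transfer theorem on $\Phi$.
There we keep the parametrization of \cite{CBN26}, since it defines $\Phi$.

\medskip\noindent\textbf{Notations.}
Function spaces are complex, and $H^2(0,L)$ is the usual Sobolev space. A prime
denotes $\partial/\partial x$ and a dot denotes $\partial/\partial t$. The
Fourier transform is
$\hat\theta(\omega)=\int_\rline e^{-i\omega t}\theta(t)\dd t$. The letter $C$
stands for positive constants that may change from line to line.

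\section{Well-posedness}\label{sec2}

Let $X=L^2(0,L)\times\cline\times\cline$, with the inner product
\[
 \big\langle [v_1\ \alpha_1\ \beta_1],[v_2\ \alpha_2\ \beta_2]\big\rangle
 =\int_0^L\rho v_1\overline{v_2}\dd x
  +m\alpha_1\overline{\alpha_2}+J\beta_1\overline{\beta_2}.
\]
We regard $u\in H^2(0,L)$ as the element $[u\ \ u(0)\ \ u'(0)]$ of $X$, and we
put
\[
 a(u,\varphi)=\int_0^L EI\,u''\,\overline{\varphi''}\dd x,\qquad
 V=\{u\in H^2(0,L)\mid u(L)=u'(L)=0\}.
\]
Then $V$ is a Hilbert space with the inner product $a$. The state-space of
\cite{CBN26} is
\[
 Z=\{[u\ \ p]\in H^2(0,L)\times X\mid u'(L)=0\},\qquad
 \|[u\ \ p]\|_Z^2=a(u,u)+\|u\|_{L^2}^2+\|p\|_X^2 .
\]
The next definition restates \cite[Definitions 2.1 and 2.2]{CBN26} in this
notation.

\begin{definition}\label{def:weak}
An input $f\in C[0,T]$ is \emph{compatible} for $z_0=[u_0\ \ p_0]\in Z$ if
$f(0)=u_0(L)$. A \emph{weak solution} for such $z_0$ and $f$ is a function
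$z=[w\ \ \dot w]\in C([0,T];Z)$, with $w\in C^1([0,T];X)$, such that
$z(0)=z_0$ and, for all $t\in[0,T]$, we have $w(L,t)=f(t)$ and
\begin{equation}\label{weak}
 \langle\dot w(t)-p_0,\varphi\rangle=-\int_0^t a(w(\tau),\varphi)\dd\tau
 \qquad\forall\,\varphi\in V.
\end{equation}
\end{definition}

The embedding of $V$ in $X$ is compact. Its range is dense, because it contains
$C_c^\infty(0,L)\times\{0\}\times\{0\}$ and the values $u(0),u'(0)$ can be
prescribed freely. Apply the spectral theorem to the compact, positive and
injective operator $S$ on $V$ defined by
$a(Su,\varphi)=\langle u,\varphi\rangle$. We obtain frequencies
$0<\omega_1\le\omega_2\le\cdots$ and real mode shapes $\psi_n\in V$ with
\begin{equation}\label{eig}
 a(\varphi,\psi_n)=\omega_n^2\langle\varphi,\psi_n\rangle
 \qquad\forall\,\varphi\in V,
\end{equation}
such that $\{\psi_n/\omega_n\}$ is an orthonormal basis of $V$ and $\{\psi_n\}$
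is an orthonormal basis of $X$. The coefficients of the constant function $1$,
\[
 b_n=\langle 1,\psi_n\rangle=\int_0^L\rho\psi_n\dd x+m\psi_n(0),
\]
are square summable. Set $\omega_0=0$ and, for $n\ge1$, set
$\omega_{-n}=-\omega_n$, $\psi_{-n}=\psi_n$ and $b_{-n}=b_n$. We define the
\emph{modal coordinates} of $z=[u\ \ p]\in Z$ by
\[
 \zeta_0(z)=u(L),\qquad
 \zeta_n(z)=\langle p,\psi_n\rangle+i\omega_n\langle u-u(L),\psi_n\rangle
 \quad(n\ne0).
\]
The map $z\mapsto(u(L),\,u-u(L),\,p)$ is an isomorphism from $Z$ onto
$\cline\times V\times X$. Expanding in the two orthonormal bases, we see that
$z\mapsto(\zeta_n(z))_{n\in\zline}$ is an isomorphism from $Z$ onto
$\ell^2(\zline)$. In these coordinates the model is diagonal.

\begin{proposition}\label{pr:wp}
Let $T>0$ and let $f\in C^2[0,T]$ be compatible for $z_0\in Z$. There is
exactly one weak solution $z$ for $z_0$ and $f$. It is given by
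\begin{equation}\label{modal}
 \zeta_n(z(t))=e^{i\omega_nt}\Big(\zeta_n(z_0)
   +\gamma_n\int_0^t e^{-i\omega_n\tau}\dot f(\tau)\dd\tau\Big),
 \qquad n\in\zline,
\end{equation}
where $\gamma_0=1$ and $\gamma_n=-i\omega_nb_n$ for $n\neq0$.
\end{proposition}

\begin{proof}
Let $z=[w\ \ p]\in C([0,T];Z)$ with $z(0)=z_0$. The span of the $\psi_n$ is
dense in $X$ and in $V$. So the identities $w(t)-w(0)=\int_0^tp\dd\tau$ and
\eqref{weak} need only be tested on the $\psi_n$. Moreover
$a(w,\psi_n)=a(w-f,\psi_n)$. By \eqref{eig}, $z$ is therefore a weak solution
if and only if $w(L,\cdot)=f$ and
\[
 \frac{\mathrm d}{\mathrm dt}\langle w-f,\psi_n\rangle
   =\langle p,\psi_n\rangle-b_n\dot f,\qquad
 \frac{\mathrm d}{\mathrm dt}\langle p,\psi_n\rangle
   =-\omega_n^2\langle w-f,\psi_n\rangle\qquad(n\ge1).
\]
These conditions say that
$\frac{\mathrm d}{\mathrm dt}\zeta_n(z)=i\omega_n\zeta_n(z)+\gamma_n\dot f$
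for all $n\in\zline$, which is \eqref{modal}.

It remains to see that \eqref{modal} defines an element of $C([0,T];Z)$. For
$n\ne0$, one integration by parts bounds its right side by
$|\zeta_n(z_0)|+(2+T)|b_n|\,\|f\|_{C^2[0,T]}$. This bound is square summable
and independent of $t$, so the claim follows by dominated convergence.
\end{proof}

\section{Frequencies and mode shapes}\label{sec3}

We first show that the periods $2\pi/\omega_n$ have a finite sum.

\begin{proposition}\label{pr:sum}
We have $\sum_{n\ge1}1/\omega_n<\infty$.
\end{proposition}

\begin{proof}
Let $k\ge1$. The span of $\psi_1,\dots,\psi_{2k+1}$ contains a function $u\ne0$
satisfying the $2k$ linear conditions $u(jL/k)=u'(jL/k)=0$, $0\le j<k$. The
Poincar\'e inequality, applied to $u$ and $u'$ on each of the $k$ subintervals,
gives $\|u\|_{L^2}\le(L/k)^2\|u''\|_{L^2}$. Since $u(0)=u'(0)=0$,
\[
 \|u\|_X^2=\int_0^L\rho|u|^2\dd x\le Ck^{-4}a(u,u)
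 \le Ck^{-4}\omega_{2k+1}^2\|u\|_X^2,
\]
with $C$ independent of $k$. Hence
$1/\omega_{2k+2}\le1/\omega_{2k+1}\le Ck^{-2}$.
\end{proof}

Next we show that the input acts on every mode and that no frequency is
repeated.

\begin{proposition}\label{pr:sign}
The numbers $\gamma_n$, $n\in\zline$, are non-zero, and the numbers $\omega_n$,
$n\in\zline$, are distinct.
\end{proposition}

\begin{proof}
Suppose that some $b_n$ vanishes or that some frequency is repeated. In either
case there are $\omega>0$ and a real non-zero $u\in V$ such that
$\langle1,u\rangle=0$ and
\begin{equation}\label{bad}
 a(\varphi,u)=\omega^2\langle\varphi,u\rangle
\end{equation}
for all $\varphi\in V$. Both sides of \eqref{bad} vanish for $\varphi=1$, so
\eqref{bad} holds for every $\varphi\in H^2(0,L)$ with $\varphi'(L)=0$.

Let $M=EIu''$. Taking $\varphi\in C_c^\infty(0,L)$ gives
$M''=\omega^2\rho u$, so $M\in C^2[0,L]$. Taking next a $\varphi$ equal to $0$
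near $x=0$ and to $1$ near $x=L$ gives $M'(L)=0$. Since also $u(L)=u'(L)=0$,
\begin{equation}\label{volterra}
 u(x)=\int_x^L(\xi-x)\frac{M(\xi)}{EI(\xi)}\dd\xi,\qquad
 M(x)=M(L)+\omega^2\int_x^L(\xi-x)\rho(\xi)u(\xi)\dd\xi .
\end{equation}
If $M(L)=0$, then $u=0$ by uniqueness for the linear ODE satisfied by
$(u,u',M,M')$. So, changing the sign of $u$ if necessary, we may assume that
$M(L)>0$. If $M$ had a zero and $x_0$ were the largest one, then
\eqref{volterra} would give first $u\ge0$ on $[x_0,L]$ and then
$M(x_0)\ge M(L)>0$. Thus $M>0$ on $[0,L]$, and so $u>0$ on $[0,L)$. This gives
$\langle1,u\rangle=\int_0^L\rho u\dd x+mu(0)>0$, a contradiction.
\end{proof}

\section{Motion planning for finitely many modes}\label{sec4}

By \eqref{modal}, the effect of the input on the $n$th coordinate at time $T$
is determined by the Fourier transform of $\dot f$ at $\omega_n$. The following
proposition supplies velocity profiles that act on one coordinate only.

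\begin{proposition}\label{pr:pulse}
For each $T>0$ and $k\in\zline$ there is a function
$\theta_k\in C^\infty(\rline)$, supported in $[0,T]$, such that
$\hat\theta_k(\omega_k)=1$ and $\hat\theta_k(\omega_n)=0$ for all $n\ne k$.
\end{proposition}

\begin{proof}
By Proposition \ref{pr:sum} we can fix $N\ge|k|$ with
$\sum_{n>N}2\pi/\omega_n\le T$. Let $\kappa$ be the convolution of the uniform
probability distributions on $[0,2\pi/\omega_n]$, $n>N$, that is, the law of a
sum of independent random variables with these distributions. It is a
probability measure on $[0,T]$, and
\[
 |\hat\kappa(\omega)|=\prod_{n>N}
 \left|\frac{\sin(\pi\omega/\omega_n)}{\pi\omega/\omega_n}\right|,
 \qquad\omega\in\rline,
\]
where the factors equal $1$ at $\omega=0$. Each factor is at most $1$ and is
$O(1/|\omega|)$ at infinity. So $\hat\kappa$ decays faster than any power, and
$\kappa$ has a $C^\infty$ density on $\rline$, which we also call $\kappa$.

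The product vanishes at $\omega_n$ whenever $|n|>N$. It does not vanish at
$\omega_k$: there the factors are $1+O(\omega_n^{-2})$, and none of them is
zero because $|\omega_k|<\omega_n$ for $n>N$ by Proposition \ref{pr:sign}. As
the frequencies are distinct, there is a polynomial $P$ with
$P(\omega_k)=1/\hat\kappa(\omega_k)$ and $P(\omega_n)=0$ for $|n|\le N$,
$n\ne k$. Take $\theta_k=P(-i\,\mathrm d/\mathrm dt)\kappa$, so that
$\hat\theta_k=P\hat\kappa$.
\end{proof}

\begin{theorem}\label{th:modes}
Let $T>0$, let $z_0,z_T\in Z$ and let $K\ge0$ be an integer. There is an input
$f\in C^\infty[0,T]$, compatible for $z_0$, whose weak solution satisfies
\[
 \zeta_n(z(T))=\zeta_n(z_T)\quad\text{for }|n|\le K,\qquad
 \zeta_n(z(T))=e^{i\omega_nT}\zeta_n(z_0)\quad\text{for }|n|>K.
\]
\end{theorem}

\begin{proof}
Since $\gamma_k\ne0$ by Proposition \ref{pr:sign}, we may define
\[
 f(t)=\zeta_0(z_0)+\sum_{|k|\le K}
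 \frac{e^{-i\omega_kT}\zeta_k(z_T)-\zeta_k(z_0)}{\gamma_k}
 \int_0^t\theta_k(\tau)\dd\tau .
\]
Then $f(0)=\zeta_0(z_0)$, which is the compatibility condition. Insert $f$ in
\eqref{modal} with $t=T$ and use Proposition \ref{pr:pulse}.
\end{proof}

\section{Approximate controllability}\label{sec5}

We can now prove \cite[Theorem 5.3]{CBN26}. The statement there asks only for
$f\in C^2[0,T]$.

\begin{theorem}\label{th:approx}
Let $T>0$, $\epsilon>0$ and $z_0,z_T\in Z$. There is an input
$f\in C^\infty[0,T]$, compatible for $z_0$, such that the unique weak solution
$z$ of \eqref{beam1}--\eqref{beam4} for $z_0$ and $f$ satisfies
$\|z(T)-z_T\|_Z\le\epsilon$.
\end{theorem}

\begin{proof}
For the input of Theorem \ref{th:modes} we have
\[
 \|z(T)-z_T\|_Z^2\le C\sum_{|n|>K}\big(|\zeta_n(z_0)|^2+|\zeta_n(z_T)|^2\big),
\]
with $C$ independent of $K$. The right side tends to zero as $K\to\infty$.
\end{proof}

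\begin{remark}
The transfer is exact, for large $K$, when $z_0$ and $z_T$ have finitely many
non-zero coordinates. This covers the steady-states $[c\ \ 0]$, with $c$
constant. Note also that so far we have used only the continuity and strict
positivity of $\rho$ and $EI$.
\end{remark}

\section{Motion planning on the set $\Phi$}\label{sec6}

In this section we prove \cite[Theorem 4.3]{CBN26}. Instead of estimating the
generating functions one at a time, we treat them as Taylor coefficients of
entire functions, in the spirit of the transform approach to flatness
\cite{AFMRR}. For an interval $I$, let $G_s(I)$ be the Gevrey class of those
$y\in C^\infty(I)$ with $\sup_I|y^{(n)}|\le D^{n+1}(n!)^s$ for some $D>0$ and
all $n\ge0$.

For $\mu\in\cline$, let $g(\cdot,\mu)$ and $h(\cdot,\mu)$ be the solutions of
\begin{equation}\label{ode}
 (EIu'')''=-\mu\rho u,\qquad (EIu'')'(0)=-\mu m\,u(0),\qquad
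 (EIu'')(0)=\mu J\,u'(0)
\end{equation}
with $(u(0),u'(0))=(1,0)$ and $(0,1)$, respectively. They solve linear initial
value problems that depend polynomially on $\mu$, so they are entire functions
of $\mu$ with values in $C^4[0,L]$. Write $g=\sum_kg_k\mu^k$ and
$h=\sum_kh_k\mu^k$. Comparing powers of $\mu$ gives the recursions
\cite[(3.3)--(3.20)]{CBN26}, so $g_k$ and $h_k$ are the generating functions of
that paper. In particular, $g_0=1$ and $h_0=x$.

For a \emph{flat output} $y\in G_s([0,T])$, with $1<s<2$, put
\begin{equation}\label{flat}
 w_y(x,t)=\sum_{k\ge0}g_k(x)\,\partial_t^{2k}\sum_{j\ge0}h_j'(L)y^{(2j)}(t)
 -\sum_{k\ge0}h_k(x)\,\partial_t^{2k}\sum_{j\ge0}g_j'(L)y^{(2j)}(t).
\end{equation}
This is the function
$\mathcal W_1\mathcal L_2y-\mathcal W_2\mathcal L_1y$ of \cite{CBN26}, and
\[
 \Phi=\big\{[w_y(\cdot,0)\ \ \dot w_y(\cdot,0)]\ \big|\
 y\in G_s([0,T])\text{ for some }s\in(1,2)\big\}.
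\]
To sum the series \eqref{flat}, we introduce
\[
 U(x,\mu)=g(x,\mu)h'(L,\mu)-h(x,\mu)g'(L,\mu)=\sum_{l\ge0}U_l(x)\mu^l .
\]

\begin{proposition}\label{pr:flat}
Let $y\in G_s([0,T])$ with $1<s<2$. Then
\begin{equation}\label{single}
 w_y(x,t)=\sum_{l\ge0}U_l(x)y^{(2l)}(t),
\end{equation}
with convergence in $C^n([0,T];C^4[0,L])$ for every $n$. Moreover,
$[w_y\ \ \dot w_y]$ is the weak solution for its own initial state and the
input $w_y(L,\cdot)\in C^\infty[0,T]$.
\end{proposition}

\begin{proof}
Let $|\mu|=l^4$ with $l\ge1$, and let $u$ be $g(\cdot,\mu)$ or $h(\cdot,\mu)$.
By \eqref{ode}, the vector $Y=(u,\ u'/l,\ EIu''/l^2,\ (EIu'')'/l^3)$ satisfies
$|Y'|\le Cl|Y|$ and $|Y(0)|\le Cl^2$. Gronwall's inequality and \eqref{ode}
give $\|u\|_{C^4}\le C^l$. Cauchy's estimate on the circle $|\mu|=l^4$ then
yields
\[
 \|g_j\|_{C^4}\|h_k\|_{C^4}\le C^l\,l^{-4l}\qquad\text{whenever }j+k=l.
\]
For fixed $n$, the Gevrey bound gives $\sup|y^{(2l+n)}|\le C_n^l\,l^{2sl}$,
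with $C_n$ independent of $l\ge1$. As $2s<4$,
\[
 \sum_{j,k\ge0}\|g_j\|_{C^4}\|h_k\|_{C^4}\sup|y^{(2j+2k+n)}|<\infty
 \qquad\forall\,n\ge0.
\]
So all the series in \eqref{flat} may be differentiated termwise and
rearranged, which proves \eqref{single} with the stated convergence.

The function $U(\cdot,\mu)$ solves \eqref{ode}, and $U'(L,\mu)=0$. With
$U_{-1}=0$, this means that
\begin{gather*}
 (EIU_l'')''=-\rho U_{l-1},\qquad (EIU_l'')'(0)=-mU_{l-1}(0),\\
 (EIU_l'')(0)=JU_{l-1}'(0),\qquad U_l'(L)=0.
\end{gather*}
Multiplying by $y^{(2l)}(t)$ and summing over $l$ gives
\eqref{beam1}--\eqref{beam4} with $f=w_y(L,\cdot)$. Two integrations by parts
now give $a(w_y,\varphi)=-\langle\ddot w_y,\varphi\rangle$ for $\varphi\in V$,
and \eqref{weak} follows.
\end{proof}

By \eqref{single}, the state at time $t$ depends only on the derivatives of $y$
at $t$. To prescribe them at both ends of $[0,T]$, we use an easy form of
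Borel's theorem in Gevrey classes. Sharper forms are in \cite{Pet} and in
\cite{MRR}, where they are combined with flatness for the heat equation.

\begin{proposition}\label{pr:borel}
Let $T,D>0$ and $1<s<\sigma<2$, and suppose that $|c_n|\le D^{n+1}(n!)^s$ for
all $n\ge0$. There is an $\eta\in G_\sigma(\rline)$, supported in
$[-T/2,T/2]$, with $\eta^{(n)}(0)=c_n$ for all $n\ge0$.
\end{proposition}

\begin{proof}
Let $\nu=1+\sigma-s$. Since $\nu>1$, there is a cut-off function
$\chi\in G_\nu(\rline)$ that is supported in $[-1,1]$ and equals $1$ near $0$,
see \cite[Section 1.4]{Rod}. By the Leibniz rule, $\chi_n(t)=t^n\chi(t)$
satisfies $|\chi_n^{(k)}|\le2^nC^{k+1}(k!)^\nu$ for all $n,k\geq0$. Fix
$R>\max\{2eD,2/T\}$, let $r_n=R(n+1)^{s-1}$ and put
\[
 \eta(t)=\sum_{n\ge0}\frac{c_n}{n!\,r_n^n}\,\chi_n(r_nt).
\]
The $n$th term vanishes for $|t|\ge T/2$ and equals $c_nt^n/n!$ near $0$. From
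$n!\le(n+1)^n$ and $(n+1)^k\le k!\,e^{n+1}$ we get
$|c_n|/(n!\,r_n^n)\le D(D/R)^n$ and $r_n^k\le R^k(k!)^{s-1}e^{n+1}$. So the
$k$th derivative of the $n$th term is bounded by
$eDC(CR)^k(k!)^\sigma(2eD/R)^n$. Summing over $n$ proves the claim.
\end{proof}

\begin{theorem}\label{th:Phi}
Let $T>0$ and $z_0,z_T\in\Phi$. There is an input $f\in C^\infty[0,T]$,
compatible for $z_0$, such that the unique weak solution $z$ of
\eqref{beam1}--\eqref{beam4} for $z_0$ and $f$ satisfies $z(T)=z_T$.
\end{theorem}

\begin{proof}
Let $y_0,y_T\in G_s([0,T])$, with a common $s\in(1,2)$, be flat outputs that
generate $z_0$ and $z_T$. Fix $\sigma\in(s,2)$. Let $\eta_0$ and $\eta_T$ be
given by Proposition \ref{pr:borel} for $c_n=y_0^{(n)}(0)$ and
$c_n=y_T^{(n)}(0)$, respectively. Then $y(t)=\eta_0(t)+\eta_T(t-T)$ belongs to
$G_\sigma([0,T])$, and
\[
 y^{(n)}(0)=y_0^{(n)}(0),\qquad y^{(n)}(T)=y_T^{(n)}(0)\qquad\forall\,n\ge0.
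\]
By Proposition \ref{pr:flat}, $z=[w_y\ \ \dot w_y]$ is a weak solution for the
input $f=w_y(L,\cdot)$, with $z(0)=z_0$ and $z(T)=z_T$. It is unique by
Proposition \ref{pr:wp}.
\end{proof}

\begin{remark}
In \cite[(4.10)]{CBN26} the target is encoded by the reflected function
$y_T(T-t)$. This gives $y^{(n)}(T)=(-1)^ny_T^{(n)}(0)$, so by \eqref{single}
the state reached is $z_T$ with its velocity reversed. The difference
disappears for targets at rest. Proposition \ref{pr:borel} is included in order
to cover all targets in $\Phi$.
\end{remark}

\begin{remark}
The density of $\Phi$, shown in \cite[Proposition 5.2]{CBN26}, was not needed
above, but it follows quickly. Let $n\ne0$ and $\mu=-\omega_n^2$. By
\eqref{ode},
$(EIg'')(x)=\omega_n^2\big(mx+\int_0^x(x-\xi)\rho(\xi)g(\xi,\mu)\dd\xi\big)$.
So $g$, which starts with value $1$ and slope $0$, is strictly convex as long
as it is positive. It therefore stays positive, and $g'(L,\mu)>0$. Hence the
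solutions of \eqref{ode} with $u'(L)=0$ form a line, spanned by
$U(\cdot,\mu)$. Integration by parts in \eqref{eig} shows that $\psi_n$ lies on
this line. A multiple of $y=e^{i\omega_nt}$ thus generates the eigenfunction
$[\psi_n\ \ i\omega_n\psi_n]$, while $y=1$ generates the steady-state
$[1\ \ 0]$. Up to scaling, these states correspond to the unit vectors of
$\ell^2(\zline)$. So the subspace $\Phi$ contains a Riesz basis of $Z$.
\end{remark}

\end{document}
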